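# Final Size of a Small-Seed Outbreak under Fast Periodic Switching: An Exponentially Small Synchronisation Law

Claude

*Autonomous unpublished manuscript*

**Executive Summary.** A periodic lockdown policy may slow an epidemic without suppressing it. Does the number of people eventually infected then depend on how the outbreak is timed against the lockdown cycle? We answer this for mass-action compartmental models with one susceptible class and a strictly positive contact rate, in the limit of a vanishing seed.

Suppose that mean infectivity decreases strictly with the age of infection, as in the SIR model and the Lombardy calibration of SIDARTHE. Then the final size oscillates with the timing, and as the period $T$ tends to zero the amplitude is asymptotic to an explicit constant times

$$e^{-2\pi^2/(rT)} .$$

Here $r>0$ is the growth rate of the averaged epidemic. The constant depends on the disease only through the averaged reproduction number. Without the monotonicity assumption, we prove an exponential upper bound and compute the $T^2$ term of the mean final size. For SIR, the Kermack–McKendrick formula is correct to all orders in $T$, and for every $T$ some timing attains it exactly.

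**Disclaimer.** The results concern deterministic models. In the asymptotic statements the seed tends to zero first, and then the period. No error bound is claimed for a particular calendar period.

## Author summary

- **Why ask?** Fast switching is justified by averaging over a finite horizon. An outbreak grown from a small seed outlasts any fixed horizon, and its peak may fall anywhere in the cycle.
- **What is proved?** We find the exact leading term of this synchronisation effect for models with decreasing infectivity and any number of infected compartments.
- **What does it mean?** In this class, the effect is negligible for short periods but is not zero. Its size is set by the growth rate, the reproduction number and the policy alone.

## Introduction

Bin et al. [1] proposed the *Fast Periodic Switching Policy* (FPSP), in which $X$ working days alternate with $Y$ lockdown days. They proved that, on bounded time intervals, the epidemic stays within $O(T)$ of an averaged one, where $T=X+Y$. Their simulations of the SIDARTHE model [2] include a *compromise region* of policies that allow one mitigated wave. They also raise the possibility of synchronisation between disease and policy, and leave it unmodelled. We ask how much synchronisation remains in the final size of such a wave.

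With a constant contact rate, the final size has a limit as the seed vanishes, given by the Kermack–McKendrick equation [3, 4]. The closest work on periodic rates is by Bacaër and Gomes [5]. They showed that the final size of a seasonal SIR epidemic need not increase with the seed, and proved that it exceeds $1-1/\mathcal R_0$ when $\mathcal R_0>1$. Hindes, Bianco and Schwartz [6] optimised the closure period in a linearised SEIR model. Cocomello and Ramanan [7] computed final sizes under periodic rates numerically. We know of no earlier asymptotic formula for the dependence on timing.

Exponentially small effects of fast forcing are familiar in dynamics. Neishtadt [8] gave general, non-sharp upper bounds. Baldomá, Fontich, Guardia and Seara [9] obtained sharp asymptotics for separatrix splitting in classical Hamiltonian systems with one degree of freedom. They assume analytic forcing and prescribe the complex singularities of the unperturbed orbit. Our systems have any dimension and need not be Hamiltonian, the forcing is discontinuous, and the singularities have to be found.

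We borrow three ideas. Continuing a periodic function to within $O(T)$ of a complex singularity is Lazutkin's method [10]. The Laplace-transform representation of the epidemic curve by Barbour and Reinert [11] anticipates our Lemma 2(a). The Hamiltonian character of SIR is known [12], and we combine it with Poincaré's area argument.

## Results

Parts (i) and (ii) set up the question, and Part (iii) describes the answer. The theorems are stated in **Materials and methods** and proved in the **Appendix**.

### (i) Models and policies

Let $S$ be the susceptible fraction and $u\in\mathbb R^n$ the vector of infected compartments:

$$\dot S=-\beta(t)S\,\sigma^\top u,\qquad \dot u=\beta(t)S\,(\sigma^\top u)\,b-Vu. \tag{1}$$

We assume the following throughout.

- The vectors $b,\sigma$ are nonnegative. The matrix $-V$ is Hurwitz with nonnegative off-diagonal entries, and $b\sigma^\top-V$ is irreducible.
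- $\beta(t)=\beta_1(t/T)$, where $\beta_1$ is a fixed, $1$-periodic, piecewise continuous function lying between two positive constants. Its mean is $\beta^*$.
- With $c=\beta^*\sigma$ and the *infectivity profile* $k(a)=c^\top e^{-Va}b$, the averaged reproduction number $\mathcal R=\int_0^\infty k$ exceeds $1$.

The averaged growth rate $r>0$ is the Perron eigenvalue of $bc^\top-V$. The averaged final size $Z^*\in(0,1)$ is the positive zero of

$$\Psi(Z)=-\log(1-Z)-\mathcal RZ .$$

Put $S^*=1-Z^*$, so that $\mathcal RS^*<1$, and

$$\chi=\frac1{\Psi'(Z^*)}=\frac{S^*}{1-\mathcal RS^*}.$$

The sharp result requires decreasing infectivity:

**(D)** There is $\lambda>0$ such that $k'(a)\le-\lambda k(a)$ for all $a\ge0$.

A sufficient condition is $\sigma^\top V\ge\lambda\sigma^\top$ entrywise. It holds for SIR, which is the case $n=1$. For SIDARTHE, take $u=(I,D,A,R)$ and the parameters of [1]. Then

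$$\sigma^\top=(0.570,\,0.011,\,0.456,\,0.011),\quad \sigma^\top V=(0.129219,\,0.000374,\,0.178319,\,0.000484),$$

so (D) holds with $\lambda=0.034$.

### (ii) The phase of an outbreak and the contact clock

Let $r_T$ be the principal Floquet exponent of the $u$-equation at $S=1$. Dividing a small seed $\varepsilon$ by $e^{r_TT}$ delays the wave by one cycle. The timing of the wave is therefore described by a *phase* $\varphi$, equal to $2\pi\log\varepsilon/(r_TT)$ plus a constant. For small seeds the final size approaches a $2\pi$-periodic function $Z_T(\varphi)$, whose mean we denote by $\bar Z_T$.

The policy is best described in the *contact clock* $\tau=\int_0^t\beta/\beta^*$. Write $dt/d\tau=g(\tau/T)$. The function $g$ is $1$-periodic, has mean one and does not depend on $T$. Define

$$g_m=\int_0^1g(s)e^{-2\pi ims}\,ds,\qquad \Gamma=4\pi|g_1|,$$

and let $\nu$ be the variance on $[0,1]$ of $s\mapsto\int_0^s(1-g)$.

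Consider the FPSP $[X,Y]$ with $X,Y>0$ and contact levels $\beta^+>\beta^->0$. Let $\theta=\beta^+X/(\beta^+X+\beta^-Y)$ be the share of contacts made on working days. Then $g=\beta^*/\beta^+$ on $[0,\theta)$ and $g=\beta^*/\beta^-$ on $[\theta,1)$, which gives

$$\Gamma=4\beta^*\Big(\frac1{\beta^-}-\frac1{\beta^+}\Big)\sin\pi\theta>0,\qquad \nu=\frac{(\theta-X/T)^2}{12}. \tag{2}$$

### (iii) The synchronisation law

Under (D), as $T\to0$ at a fixed duty-cycle,

$$\max Z_T-\min Z_T\sim2\chi\,\Gamma\,e^{-2\pi^2/(rT)} .$$

The mechanism is as follows. The averaged wave extends to complex times up to distance exactly $\pi/r$ from the real axis. At the singularity, infection dominates all other transitions, and the force of infection behaves like a simple pole of residue one. In the contact clock the policy modulates only those other transitions, so it leaves this behaviour intact.

For SIDARTHE with duty-cycle $3/7$, $\beta^+=1$ and $\beta^-=0.175$, one has $\mathcal R\approx1.26$, $r\approx0.054$ per day and $\Gamma\approx5.6$. The exponential factor is about $e^{-52}$ for a weekly cycle and $e^{-13}$ for a four-week cycle.

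## Materials and methods

### Mathematical results

**Proposition 1.** Suppose $r_T>0$, which holds for all small $T$, and for every $T$ if $n=1$. There is a real-analytic $2\pi$-periodic function $Z_T$ with the following property. For every $t_0$ and every nonzero $u_0\ge0$ there is $a_0>0$ such that the solution of (1) with $S(t_0)=1$ and $u(t_0)=\varepsilon u_0$ satisfies

$$1-S(\infty)=Z_T\Big(\frac{2\pi\log(a_0\varepsilon)}{r_TT}\Big)+o(1)\qquad(\varepsilon\to0).$$

**Theorem 1.** Assume (D). There are real numbers $\varphi_T$ such that, as $T\to0$, uniformly in $\varphi$,

$$Z_T(\varphi)=\bar Z_T+\chi\,e^{-2\pi^2/(rT)}\big[\Gamma\cos(\varphi-\varphi_T)+o(1)\big].$$

**Comment A:**

- **A1:** By (2), under (D) every FPSP of a given duty-cycle and sufficiently short period has a final size with no limit as the seed vanishes.
- **A2:** The switching need not be weak: the ratio $\beta^+/\beta^-$ is arbitrary.

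To describe the mean, let $S_*(t)$ be the averaged wave, which decreases from $1$ to $S^*$, and set

$$J=\int_0^\infty\big[k(0)k'(a)-k'(0)k(a)\big]\int_{\mathbb R}S_*(t+a)\,|\dot S_*(t)|\,dt\,da .$$

**Theorem 2.** Without assuming (D), as $T\to0$,

$$\bar Z_T=Z^*+\chi\nu J\,T^2+o(T^2),$$

and $\max Z_T-\min Z_T=O(e^{-\alpha/(rT)})$ for every $\alpha<\pi^2$.

**Theorem 3.** Consider the SIR model.

(a) For every $T>0$, the function $Z_T-Z^*$ either vanishes identically or takes both signs.

(b) As $T\to0$, $\bar Z_T-Z^*=O(e^{-\alpha/(rT)})$ for every $\alpha<4\pi^2$. Hence Theorem 1 holds with $Z^*$ in place of $\bar Z_T$.

**Comment B:**

- **B1:** In SIR, no periodic policy beats its average for every phase. For the worst phase and small seeds, this raises the bound $1-1/\mathcal R$ of [5] to $Z^*$. That value is optimal, since a constant rate attains it.
- **B2:** In the SIDARTHE example, $J<0$. Formula (7) below shows that $J$ is a positive multiple of $\int S_*\,(0.2267\,\sigma^\top-\sigma^\top V)u\,dt$, and $\int u\,dt=Z^*V^{-1}b$. Without the weight $S_*$, the four compartments contribute $Z^*$ times $0$, $0.0069$, $-0.0710$ and $0.0347$, to four decimals. Since $0.6<S_*<1$, the weighted sum is negative. Here a short positive period gives a smaller final size than infinitely fast switching.

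## Discussion and Concluding Remarks

### Main findings

For a vanishing seed, fast switching changes the final size in two ways.

- The mean shifts by $\chi\nu JT^2+o(T^2)$, which depends on the whole infectivity profile. For SIR, the shift vanishes to all orders.
- The remainder depends on timing and is exponentially small. Under (D), its leading amplitude depends only on $r$, $\mathcal R$ and the policy.

### Concluding remarks

Models with a latent stage have $k(0)=0$ and violate (D). Theorem 2 covers them, but we do not determine their sharp exponent or amplitude. We also do not treat several susceptible classes, or lockdowns with no transmission at all.

## Appendix

Primes now denote $d/d\tau$, except on $k$ and $\Psi$. System (1) becomes

$$S'=-SF,\qquad u'=SFb-gVu,\qquad F=c^\top u,\quad g=g(\tau/T). \tag{3}$$

The label $T=0$ refers to the averaged system, with $g\equiv1$. States may be complex, but time is always real. Angle brackets denote the mean over a period. Let $h$ be the zero-mean primitive of $1-g$, so that $h=O(T)$ and $\langle h^2\rangle=\nu T^2$. Put $k_j=c^\top V^jb$.

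We use standard finite-time averaging [13]. If an averaged solution exists on a compact interval, then solutions of (3) whose initial data converge to its initial value exist there for small $T$, and converge to it uniformly.

### Proof of Proposition 1

**Lemma 1.** Fix $s>0$, and let $U$ be the transition matrix of $u'=(sbc^\top-gV)u$.

(a) There is a solution $e^{\rho_T\tau}f_T(\tau)$ with $f_T$ positive and $T$-periodic, and $\|U(\tau,\tau_1)\|\le Ce^{\rho_T(\tau-\tau_1)}$ for $\tau\ge\tau_1$. As $T\to0$, the constant $C$ stays bounded, $f_T=f_0+O(T)$ and $\rho_T=\rho_0+O(T^2)$.

(b) If $\rho_T<0$, there are $\kappa>0$ and an open complex neighbourhood of $(s,0)$ with the following property. A solution of (3) lying in it at time $\tau_1$ exists for all $\tau\ge\tau_1$, and

$$|u(\tau)|\le C|u(\tau_1)|e^{-\kappa(\tau-\tau_1)},\qquad|S(\tau)-S(\tau_1)|\le C|u(\tau_1)|.$$

For $s=S^*$, the neighbourhood, denoted $\mathcal N$, and the constants can be chosen independently of small $T\ge0$.

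*Proof.* The monodromy matrix is positive, so Perron's theorem gives $f_T$, which we normalise by $|f_T(0)|=1$. The bound on $U$ follows from $U\ge0$ and $U(\tau,\tau_1)f_T(\tau_1)=e^{\rho_T(\tau-\tau_1)}f_T(\tau)$.

Put $A=sbc^\top-V$. The monodromy matrix is $I+T(A+O(T))$, and the Perron eigenvalue of $A$ is simple. Hence $\rho_T-\rho_0$ and $f_T-f_0$ are $O(T)$, and

$$f_T'=(A-\rho_T)f_T+h'Vf_T=h'Vf_0+O(T).$$

Multiply the first equality by a left Perron vector $l$ of $A$ and average. Since $\langle hh'\rangle=0$,

$$(\rho_T-\rho_0)\langle l^\top f_T\rangle=-\langle h\,l^\top Vf_T'\rangle=O(T^2).$$

For (b), treat $(S-s)bc^\top u$ as a perturbation. Gronwall's inequality gives the decay of $u$ while $|S-s|$ is small, and this decay keeps $|S-s|$ small. For $s=S^*$ we have $\rho_0<0$, because $\mathcal RS^*<1$. ∎

From now on $U$ and $f_T$ refer to $s=1$. In particular $r_T=r+O(T^2)$. If $n=1$, direct integration gives $r_T=r$.

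**Waves.** On $\tau\le0$ consider

$$u(\tau)=ze^{r_T\tau}f_T(\tau)+\int_{-\infty}^\tau U(\tau,s)\,b\,(S(s)-1)F(s)\,ds,\qquad S(s)=\exp\Big(-\int_{-\infty}^sF\Big). \tag{4}$$

In the norm $\|u\|=\sup e^{-r_T\tau}|u(\tau)|$, the integral is $O(\|u\|^2e^{2r_T\tau})$. So for small complex $z$ the right-hand side is a contraction on a small ball, uniformly for small $T$. Its fixed point solves (3), is holomorphic in $z$, and is real for real $z$.

Write $z=e^{r_T\zeta}$, and call this solution, continued forward as far as it exists, the *wave* $x_T(\tau;\zeta)=(S,u)$. It has three properties.

- **(W1)** $u=ze^{r_T\tau}\big(f_T+O(|z|e^{r_T\tau})\big)$ as $\tau\to-\infty$.
- **(W2)** $x_T(\tau+T;\zeta)=x_T(\tau;\zeta+T)$, by uniqueness. For $T=0$ this holds for every real shift. It defines the wave for all $\zeta\in\mathbb C$.
- **(W3)** As $T\to0$, $x_T\to x_0$ locally uniformly on the open set of $(\tau,\zeta)$ where $x_0$ exists.

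For (W3), each Picard iterate of (4) converges pointwise by dominated convergence. The contraction is uniform, so the fixed points converge too. Montel's theorem and finite-time averaging complete the argument.

For real $\zeta$ we have $u>0$, and $S$ decreases to a limit $S_\infty(\zeta)$. Since $V^{-1}\ge0$ and

$$\big(V^{-1}(u+Sb)\big)'=-gu,$$

$u$ is integrable and tends to zero, so $S_\infty>0$. Also $u'\ge(S_\infty bc^\top-gV)u$, so the Floquet exponent for $s=S_\infty$ is negative. By Lemma 1(b), the limit of $S$ depends analytically on nearby initial data. Thus $S_\infty(\zeta)$ is analytic, and it is $T$-periodic by (W2). Set

$$Z_T(\varphi)=1-S_\infty(T\varphi/2\pi).$$

Integrating the identity above gives $\int gF=\mathcal R(1-S_\infty)$, while $\int F=-\log S_\infty$. Hence

$$\Delta_T(\zeta):=\int_{\mathbb R}(1-g)F\,d\tau=\Psi\big(Z_T(2\pi\zeta/T)\big). \tag{5}$$

Now place the seed $\varepsilon u_0$ at contact time $\tau_1$. By Perron's theorem, $e^{-r_T\tau}U(\tau,\tau_1)u_0-a_0f_T(\tau)\to0$ for some $a_0>0$. Choose an integer $m$ such that $z=a_0\varepsilon e^{r_TmT}$ lies in $[z_1e^{-r_TT},z_1]$, where $z_1>0$ is small and fixed.

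Shift the solution back by $mT$, and extend it by $(1,0)$ before the seeding time. It solves (4) with a different free term, of small norm. Along any sequence $\varepsilon\to0$ on which $z\to z_*$, that free term tends pointwise to $z_*e^{r_T\tau}f_T$. The Picard argument shows that the state at time $0$ converges to that of the wave with parameter $z_*$. The proposition follows from continuity of the limit of $S$ and periodicity. ∎

### The averaged wave in the complex domain

On an averaged wave, $p=\int_{-\infty}^\tau u$ satisfies

$$p'=-Vp+(1-e^{-\ell})b,\qquad \ell=c^\top p,\qquad (S,u)=(e^{-\ell},p'). \tag{6}$$

The equilibrium $p^*=Z^*V^{-1}b$ is asymptotically stable, since its Jacobian is $S^*bc^\top-V$.

Assume (D) for the moment. Then $k_0>0$. Irreducibility gives $e^{-V}b>0$ entrywise, so

$$|c^\top e^{-Va}\xi|\le C|\xi|\,k(a+1)\le C|\xi|\,k(a)\qquad(\xi\in\mathbb R^n).$$

In particular $|k'|\le\Lambda k$ for some $\Lambda$. It follows that

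$$\mathcal K=\Big\{\xi\in\mathbb R^n:\ \inf_{a\ge0}\frac{c^\top Ve^{-Va}\xi}{k(a)}>0\Big\}$$

is an open convex cone, mapped into itself by $e^{-Vs}$ for $s\ge0$. By (D) it contains $b$. It also contains $f_0$, which is a positive multiple of $\int_0^\infty e^{-rs}e^{-Vs}b\,ds$. For $\xi\in\mathcal K$, taking $a=0$ gives $c^\top V\xi>0$, and integrating over $a$ gives $c^\top\xi>0$. Define

$$\mathcal D=\{p\in\mathbb C^n:\ \operatorname{Im}p\in\mathcal K,\ \operatorname{Im}\ell<\pi\}.$$

**Lemma 2.**

(a) In every model, averaged waves with $|\operatorname{Im}\zeta|<\pi/(2r)$ exist for all time and tend to $(S^*,0)$.

(b) Under (D), every solution of (6) starting in $\mathcal D$ exists for all later times and tends to $p^*$. The conclusion of (a) then holds for $|\operatorname{Im}\zeta|<\pi/r$.

(c) Under (D), the averaged wave with $\zeta=i\pi/r$ is real, and $S$ increases to $+\infty$ at a finite time $\tau_0$. Near that time, $|p|\le C\log S$.

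*Proof.* (a) On the set $\{\operatorname{Re}p>0\}$ we have $|e^{-\ell}|\le1$. This set is therefore forward invariant, and solutions in it are global. As functions of the initial point, the quantities $1/(\ell(\tau)+1)$ are holomorphic and bounded by one. They converge to $1/(c^\top p^*+1)$ on the nonempty open subset lying in the basin of $p^*$. By Vitali's theorem they converge everywhere on the set. Thus $\ell\to c^\top p^*$, and so $p\to p^*$. By (W1), the waves in question start in this set.

(b) Put $y=\operatorname{Im}\ell$, which lies in $(0,\pi)$ on $\mathcal D$. We have

$$(\operatorname{Im}p)'=-V\operatorname{Im}p+|S|\sin y\;b .$$

By variation of constants, $\operatorname{Im}p\in\mathcal K$ up to and including a first exit time from $\mathcal D$. At such a time $y=\pi$ and $y'=-c^\top V\operatorname{Im}p<0$, which is impossible. So $\mathcal D$ is forward invariant.

Next we exclude blow-up. On a bounded interval of existence starting at time $0$, we have $y\ge c^\top e^{-V\tau}\operatorname{Im}p(0)\ge y_0>0$. Moreover

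$$\operatorname{Re}\ell'=k_0-k_0|S|\cos y+O(|p|),\qquad y'=k_0|S|\sin y+O(|p|).$$

Hence $(\operatorname{Re}\ell+|\cot y_0|\,y)'\ge-C|p|$. In the other direction, $\operatorname{Re}\ell'\le2k_0+C|p|$ whenever $\operatorname{Re}\ell\ge0$. Finally, $q=p-b\ell/k_0$ satisfies $|q'|\le C|p|$. Together these give $|p(\tau)|\le C+C\int_0^\tau|p|$, so $p$ stays bounded.

The domain $\mathcal D$ is convex and has $p^*$ in its closure. The Vitali argument, applied to $1/(\ell+i)$, gives convergence.

By (W1) and reality, $\operatorname{Im}p=r^{-1}e^{r\tau}\operatorname{Im}z\,(f_0+o(1))$ as $\tau\to-\infty$. So waves with $0<\operatorname{Im}\zeta<\pi/r$ start in $\mathcal D$. Conjugation and (a) cover the rest of the strip.

(c) Here $z=-1$, so $u<0$ and $S$ increases from $1$. The vector $-u$ dominates a growing solution of the linearised system, so $|\ell|$ would be unbounded on a global solution. From $p=\int_0^\infty e^{-Va}b\,(1-S(\tau-a))\,da$ and $|k'|\le\Lambda k$ we obtain

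$$|\ell|'\ge k_0(e^{|\ell|}-1)-\Lambda|\ell| .$$

This forces blow-up in finite time. Then $S\to\infty$, since the $u$-equation is linear once $S$ is given. The last claim follows from $|q'|\le C(|q|+|\ell|)$ and the monotonicity of $|\ell|$. ∎

Combining Lemma 2 with (W1)–(W3), Lemma 1(b) and compactness gives a fourth property.

- **(W4)** Fix $d<\pi/(2r)$, or $d<\pi/r$ under (D). For small $T$, all waves with $|\operatorname{Im}\zeta|\le d$ are global and enter $\mathcal N$, and $S_\infty\to S^*$ uniformly as $T\to0$. For $0\le\operatorname{Re}\zeta\le T$ they satisfy $|S|\le C$ and $|u|\le Ce^{-\kappa|\tau|}$, with constants independent of $T$.

The set of $\zeta$ whose wave enters $\mathcal N$ is open, and the integral (5) is holomorphic and $T$-periodic on it.

### Proof of Theorem 2

By (W4), $\Delta_T$ is bounded on $|\operatorname{Im}\zeta|\le d$. Shifting the contour shows that its $m$-th Fourier coefficient is $O(e^{-2\pi|m|d/T})$. Since $Z_T\to Z^*$ and $\Psi'(Z^*)\ne0$, this proves the oscillation bound.

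For the mean, take real $\zeta\in[0,T]$. Let $\Phi(S,u)$ be a polynomial vanishing at $u=0$, and let $B$ be bounded and $T$-periodic. By (W4), one integration by parts gives

$$\int B\Phi=\langle B\rangle\int\Phi+O(T\sup|B|).$$

Put $F_j=c^\top V^ju$ and $G=k_0SF-F_1$. For a polynomial $\Phi_1$ of the same kind,

$$F'=G+h'F_1,\qquad F_1'=k_1SF-F_2+h'F_2,\qquad G'=\Phi_1+h'(k_0SF_1-F_2).$$

Let $h_1$ be the zero-mean primitive of $h$, and let $h_2=(h^2-\langle h^2\rangle)/2$. Both are $O(T^2)$. Two integrations by parts give

$$\Delta_T=-\int hG-\int hh'F_1=\int h_1G'+\int h_2F_1' .$$

Now $\langle h_1\rangle=\langle h_2\rangle=\langle h_2h'\rangle=0$ and $\langle h_1h'\rangle=-\nu T^2$. Therefore

$$\Delta_T=\nu T^2\int(F_2-k_0SF_1)+O(T^3).$$

By dominated convergence, the integral tends to its value on the averaged wave, uniformly in $\zeta\in[0,T]$. On that wave $\int F_2=k_1\int SF$, so the limit is

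$$\int S_*\,(k_1F-k_0F_1)\,dt=J. \tag{7}$$

The last equality uses $u(t)=\int_0^\infty e^{-Va}b\,|\dot S_*(t-a)|\,da$. Inverting $\Psi$ in (5) finishes the proof. ∎

### Proof of Theorem 1

Put $W=1/S$ and $v=u+Sb$. Then (3) becomes

$$W'=-k_0+W\,c^\top v,\qquad v'=-gV(v-b/W),\qquad F=c^\top v-k_0/W. \tag{8}$$

On averaged waves, $v=b-Vp$. For the wave of Lemma 2(c) we therefore have $v=O(\log(1/W))$ and $W'=-k_0+O(W\log(1/W))$ near $\tau_0$.

Let $\zeta_T=i\pi/r_T$. The corresponding wave $(\tilde W,\tilde v)$ is real. By (W3), for small $T$ it satisfies the same estimates at a fixed time slightly before $\tau_0$. From then on, as long as $\tilde W>0$ and $\tilde W'\le-k_0/2$, the second equation of (8) gives $\tilde v=O(\log(1/\tilde W))$. The first equation then improves the assumed bound on $\tilde W'$.

So $\tilde W$ reaches zero at a time $\tau_T$. The starting time can be taken arbitrarily close to $\tau_0$, so $\tau_T\to\tau_0$. With $s=\tau_T-\tau$ small and positive, uniformly for small $T\ge0$,

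$$\tilde W=k_0s\big(1+O(s\log(1/s))\big),\qquad\tilde v=O(\log(1/s)). \tag{9}$$

We next follow the waves that narrowly miss this singularity. Take

$$\zeta=\zeta_T+\delta,\qquad \operatorname{Im}\delta\le-|\operatorname{Re}\delta|,\qquad w=\tau-\tau_T+\delta .$$

In this sector, $|w|$ is comparable to $|\tau-\tau_T|+|\delta|$.

**Lemma 3 (passage).** There is a constant $C$ such that the following holds for every small $\eta>0$, with $L=\log(1/\eta)$. If $0<T\le|\delta|$ and $|\delta|$ is small enough, depending on $\eta$, then the wave exists up to time $\tau_T+\eta$. On $|\tau-\tau_T|\le\eta$ it satisfies

$$|W+k_0w|\le C\eta L\,|w|,\qquad|v|\le C\log(1/|w|). \tag{10}$$

*Proof.* All constants below are independent of $\eta$. Put $\hat W=W-\tilde W$ and $\hat v=v-\tilde v$.

*Entry.* At time $\tau_1=\tau_T-\eta$, the state is holomorphic in $\delta$ on a disc independent of $T$. By (W3) it converges there to the averaged state. For the averaged wave $\partial_\zeta=\partial_\tau$, so (8) and (9) give $\partial_\zeta W=-k_0+O(\eta L)$ and $\partial_\zeta v=O(1/\eta)$ at $\delta=0$. By Cauchy's estimates, at time $\tau_1$ and for small $T$ and $\delta$,

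$$|\hat W+k_0\delta|\le C\eta L|\delta|,\qquad|\hat v|\le C|\delta|/\eta .$$

*Approach.* Let $4|\delta|\le s\le\eta$. As long as $|\hat W|\le2k_0|\delta|$, we have $|W|\ge k_0s/4$. Hence $|\hat v'|\le C(|\hat v|+|\delta|/s^2)$, which gives $|\hat v|\le C|\delta|/s$. Consequently

$$|\hat W'|=|\hat Wc^\top v+\tilde Wc^\top\hat v|\le C|\delta|\log(1/s).$$

Integration gives $|\hat W+k_0\delta|\le C\eta L|\delta|$, so the assumed bound persists. With (9), this proves (10) up to $\tau_2=\tau_T-4|\delta|$.

*Crossing and departure.* Continue $\log W$ from its principal value at $\tau_1$, and define

$$p=V^{-1}(b-v),\qquad q=p-\frac b{k_0}\log W .$$

These agree with the earlier $p,q$ on the real averaged wave. By (8),

$$q'=gv-\frac b{k_0}c^\top v+\frac{h'}{W}\,b. \tag{11}$$

Suppose that $|W+k_0w|\le k_0|w|/2$ and $|W'|\le2k_0$ on $[\tau_1,\tau]$. This is true for $\tau=\tau_2$. Then $|\log W|\le C\log(1/|w|)$, and integration by parts gives

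$$\Big|\int_{\tau_1}^\tau\frac{h'}W\Big|\le CT\Big(\frac1{|\delta|}+\int\frac{d\tau}{|w|^2}\Big)\le\frac{CT}{|\delta|}\le C. \tag{12}$$

Gronwall's inequality in (11) yields $|q|\le CL$, and so $|v|\le C\log(1/|w|)$. Thus $W'+k_0=O(\eta L)$. Integrating from $\tau_2$ gives (10). For small $\eta$ both assumed bounds are improved, so they persist up to $\tau_T+\eta$. ∎

Fix one such small $\eta$.

**Lemma 4 (exit).** There are $K\ge1$ and $d_0,C>0$ such that, if $0<KT\le|\delta|\le d_0$, the wave is global and enters $\mathcal N$. For $\tau\ge\tau_T+\eta$ it satisfies $|S|\le C$ and $|u|\le Ce^{-\kappa\tau}$.

*Proof.* Otherwise there are sequences $\delta_j\to0$ and $T_j/|\delta_j|\to0$ for which the conclusion fails with $C=j$.

On the window of Lemma 3, the $W_j$ are uniformly Lipschitz. By (10)–(12), the $q_j$ are bounded and equicontinuous, up to errors tending uniformly to zero. Translate $\tau_{T_j}$ to $\tau_0$ and pass to a subsequence with continuous uniform limits $W,q$. For $\tau<\tau_0$, the limit is the wave of Lemma 2(c). So $q(\tau_0)$ is real and $c^\top q(\tau_0)=0$.

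For $\tau>\tau_0$, (10) gives $\operatorname{Re}W<0$. Since $-w$ passes above the origin, $\log W_j$ converges to the branch whose imaginary part is within $\pi/2$ of $\pi$. The limit solves the averaged system, along which $c^\top q$ is constant by (11). Hence $\log W=c^\top p$, and $p$ solves (6).

As $\tau\downarrow\tau_0$ we have $W'\to-k_0$. Therefore $\operatorname{Im}\log W\to\pi$ and $\operatorname{Im}p\to\pi b/k_0\in\mathcal K$. Just after $\tau_0$, it follows that $\operatorname{Im}p\in\mathcal K$ and $\operatorname{Im}c^\top v=-c^\top V\operatorname{Im}p<0$. Now consider

$$(\operatorname{Im}W)'=\operatorname{Re}(c^\top v)\operatorname{Im}W+\operatorname{Re}W\,\operatorname{Im}(c^\top v),\qquad\operatorname{Im}W(\tau_0)=0 .$$

The coefficient $\operatorname{Re}(c^\top v)$ is integrable, and the last term is positive. So $\operatorname{Im}W>0$ just after $\tau_0$, which means $\operatorname{Im}\log W<\pi$.

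The limit has thus entered $\mathcal D$, and it tends to $(S^*,0)$ by Lemma 2(b). By finite-time averaging, the $j$-th wave reaches $\mathcal N$ at a fixed time for large $j$, and it is uniformly bounded between $\tau_{T_j}+\eta$ and that time. Lemma 1(b) gives a contradiction. ∎

By Lemma 4, (W4), periodicity and conjugation, $\Delta_T$ is holomorphic on a neighbourhood of the strip

$$|\operatorname{Im}\zeta|\le\pi/r_T-KT$$

for small $T$. We evaluate it on the upper edge, where $\delta=T\omega$ with $\omega=\xi-iK$ and $0\le\xi\le1$.

In the window $|\tau-\tau_T|\le\eta$, (8) and (10) give $|F|\le C/|w|$ and $|F'|\le C/|w|^2$. Outside it, $F$ and $\int|F'|$ are uniformly bounded, by (W1), (W3) and Lemma 4. For fixed large $M$, integration by parts gives

$$\Big|\int_{|\tau-\tau_T|\ge MT}h'F\,d\tau\Big|\le\frac CM+CT .$$

On $|\tau-\tau_T|\le MT$, apply Lemma 3 with arbitrarily small windows. It shows that $wF\to1$ uniformly as $T\to0$. Put $\vartheta=\tau_T/T$, and let first $T\to0$ and then $M\to\infty$. Uniformly in $\xi$,

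$$\Delta_T(\zeta_T+T\omega)=\int_{-\infty}^{\infty}\frac{1-g(s+\vartheta)}{s+\omega}\,ds+o(1)=-2\pi i\sum_{m\ge1}g_me^{2\pi im(\vartheta-\omega)}+o(1). \tag{13}$$

For the second equality, fold the integral onto $[0,1]$ and use the symmetric sum

$$\sum_{j\in\mathbb Z}\frac1{s+\omega+j}=\pi i\Big(1+2\sum_{m\ge1}e^{-2\pi im(s+\omega)}\Big)\qquad(\operatorname{Im}\omega<0).$$

Write $\Delta_T(\zeta)=\sum_mD_me^{-2\pi im\zeta/T}$, where $D_{-m}=\overline{D_m}$, and put $E=e^{-2\pi^2/(r_TT)}$. Computing the coefficients on the upper edge gives

$$D_m=E^m\int_0^1\Delta_T(\zeta_T+T\omega)\,e^{2\pi im\omega}\,d\xi .$$

By (13),

$$D_1=E\big(-2\pi i\,g_1e^{2\pi i\vartheta}+o(1)\big),\qquad|D_m|\le C(e^{2\pi K}E)^m\quad(m\ge2).$$

For real $\zeta=T\varphi/2\pi$ and a suitable $\varphi_T$, this means

$$\Delta_T=D_0+E\,\big[\Gamma\cos(\varphi-\varphi_T)+o(1)\big].$$

Since $r_T=r+O(T^2)$, we have $E=e^{-2\pi^2/(rT)}(1+O(T))$. By (5) and (W4), the difference of any two values of $Z_T$ is $\chi+o(1)$ times the corresponding difference of values of $\Delta_T$. Averaging over one of the two phases proves the theorem. ∎

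### Proof of Theorem 3

Rescale $u$ so that $b=1$, and write $V=\gamma$, so that $\mathcal R=c/\gamma$. Put $P=\log S$ and $Q=\log u-\gamma h$. Then (3) reads $Q'=H_P$, $P'=-H_Q$, where

$$H=c(e^P-1)-\gamma P+c\,e^{Q+\gamma h(\tau)} .$$

On a real wave, $\mu(\zeta)=\gamma-cS_\infty(\zeta)$ is positive, as shown in the proof of Proposition 1. Since $Q'=cS-\gamma$, as $\tau\to\infty$ we have

$$P\to P_\infty(\zeta),\qquad H\to\gamma\Delta_T(\zeta),\qquad Q+\mu(\zeta)\big(\tau+\psi(\zeta)\big)\to0,$$

where

$$-\mu\psi=Q(0;\zeta)+c\int_0^\infty(S-S_\infty)\,d\tau. \tag{14}$$

By Lemma 1(b), the convergence is exponential and locally uniform for $\zeta$ in a complex neighbourhood of the real axis. It therefore also holds for $\zeta$-derivatives. By (W2), $\psi(\zeta+T)=\psi(\zeta)+T$.

Hamilton's equations give $\partial_\tau(P\,\partial_\zeta Q)=\partial_\zeta(PQ'-H)$. With (W2), this shows that the Poincaré–Cartan integral

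$$\Theta=\int_0^T(P\,\partial_\zeta Q)(\tau;\zeta)\,d\zeta-\int_\tau^{\tau+T}(PQ'-H)(s;0)\,ds$$

does not depend on $\tau$. As $\tau\to-\infty$, $P$ and $H$ tend to zero while the derivatives of $Q$ stay bounded. So $\Theta=0$.

Now let $\tau\to+\infty$, and put $N=(P_\infty\mu+\gamma\Delta_T)|_{\zeta=0}$. The second integral tends to $-TN$. In the first, integrate by parts, use $\gamma\,\partial_\zeta\Delta_T=-\mu\,\partial_\zeta P_\infty$, and integrate by parts again. Its limit is $-TN+\gamma\int_0^T\Delta_T\,d\psi$. Hence, for every $T$,

$$\int_0^T\Delta_T\,d\psi=0. \tag{15}$$

(a) We first show that $\zeta\mapsto(\psi,\Delta_T)$ is injective on $\mathbb R$. The value of $\Delta_T$ determines $S_\infty$, because $\Psi$ is strictly monotone where $\mathcal RS_\infty<1$. For two waves with the same $(\psi,\Delta_T)$, the differences $\hat P,\hat Q$ tend to zero and satisfy

$$|\hat P'|\le Ce^{-\mu\tau}|\hat Q|,\qquad|\hat Q'|\le C|\hat P|.$$

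Integrating from infinity gives $\sup_{[\tau,\infty)}|\hat Q|\le Ce^{-\mu\tau}\sup_{[\tau,\infty)}|\hat Q|$. So the waves coincide, and by (W1) so do their parameters.

Take $M>\max|\Delta_T|$, and consider the plane curve with polar angle $2\pi\psi/T$ and squared radius $M+\Delta_T$. By injectivity and the shift rule for $\psi$, it is a rectifiable Jordan curve winding once around the origin. By Green's theorem and (15), it encloses area $\pi M$.

If $\Delta_T$ were of one sign and not identically zero, this area would be strictly larger or strictly smaller than that of the disc of radius $\sqrt M$. Finally, $\Delta_T$ has the sign of $Z_T-Z^*$, which proves (a).

(b) Fix $d<\pi/r$. By (W4) and (14), both $\psi(\zeta)-\zeta$ and $\Delta_T$ are $T$-periodic, holomorphic and uniformly bounded on $|\operatorname{Im}\zeta|\le d$. On the real axis, therefore,

$$\Delta_T-D_0=O(e^{-2\pi d/T}),\qquad\partial_\zeta\psi-1=O(T^{-1}e^{-2\pi d/T}).$$

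By (15),

$$D_0=-\frac1T\int_0^T(\Delta_T-D_0)(\partial_\zeta\psi-1)\,d\zeta=O(T^{-1}e^{-4\pi d/T}).$$

Equation (5) gives $\bar Z_T-Z^*=\chi D_0+O(\max_{\mathbb R}\Delta_T^2)$. Since $d<\pi/r$ was arbitrary, (b) follows. ∎
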